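\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ynat}{y^{\mathrm{nat}}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\wn}[2]{\|#1\|_{(#2)}}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}

\title{Optimal Rates for Bandit Nonstochastic Control\\ without a Stabilizing Controller}
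\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known $\sqrt T$ regret bounds for bandit nonstochastic control require a stable system, or a stabilizing controller supplied in advance. \citet{sun23} asked whether this requirement can be dropped for partially observed systems. We show that it can. For an unknown and possibly unstable system with adversarial perturbations and adversarial strongly convex, smooth costs, we obtain regret $\tilde O(\sqrt T)$ against all strongly stabilizing linear controllers, plus a term that does not depend on $T$. The only structural assumption on the system is that this comparator class is nonempty. The additive term is $2^{\tilde O(d_u)}$, where $d_u$ is the number of control inputs, and exponential dependence on $d_u$ is necessary. The main ingredient is a deterministic procedure that computes a stabilizing controller from one input--output trajectory, with no assumption of controllability or observability and no bound on the state dimension.
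\end{abstract}

\section{Introduction}

In LQR and LQG control, a learner steers a linear dynamical system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t .
\end{equation}
It sees the observation $y_t\in\R^{d_y}$ but not the state $x_t\in\R^{d_x}$, chooses a control $u_t\in\R^{d_u}$, and pays $c_t(y_t,u_t)$. In \emph{bandit nonstochastic control}, an adversary picks the costs and the perturbations $w_t,e_t$, and only the value of the incurred cost is revealed. Performance is measured by regret against the best linear controller in hindsight. Three lines of work bear on this paper.
\begin{itemize}
\item \citet{sun23} proved $\tilde O(\sqrt T)$ regret for known and unknown systems with strongly convex quadratic costs. Their perturbations must contain a nondegenerate stochastic part.
\item For known systems, \citet{suggala24} removed the stochastic part, and \citet{sunlu24} then allowed all strongly convex and smooth costs.
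\item All three papers assume that the system is stable or that a stabilizing controller is given. \citet{chen21} dispensed with this assumption when the state is observed, the system is controllable, and the whole cost function is revealed.
\end{itemize}
For an unknown system, a stabilizing controller is a strong form of prior knowledge. \citet[Section 5]{sun23} asked whether one can be recovered under partial observation, and whether their theorem then extends to stabilizable systems.

\medskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}\centering
Is $\sqrt T$ bandit regret possible for an \textbf{unknown, unstable, partially observed} system\\ when \textbf{no stabilizing controller} is provided?
\end{minipage}}
\medskip

We answer both parts positively. Call a linear controller $(\kappa,\gamma)$-stabilizing if its closed-loop response has size at most $\kappa$ and decays at rate $\gamma$ (Definition~\ref{def:class}). Against all such controllers, Theorem~\ref{thm:main} gives expected regret
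\[
\tO\Big(d_u\sqrt{(d_u+d_y)T}\Big)+\beta W^2\,\Gamma^{O(d_uJ)},\qquad
\Gamma=\frac{100\kappa}{\gamma},\quad J=O\Big(\log\frac{\log\Gamma}{\gamma}\Big).
\]
Here $\beta$ and $W$ are the scales of the costs and of the perturbations. The coefficient of $\sqrt T$ is polynomial in all parameters, and the order $\sqrt T$ is optimal already for stable systems \citep{shamir13,sun23}. The perturbations are fully adversarial, and the costs need not be quadratic. The state dimension enters only through $\kappa,\gamma,W$.

Every algorithm must pay an additive term $\kappa^{\Omega(d_u)}$ on some system (Proposition~\ref{prop:lower}). So for $\kappa\ge\max\{32,1/\gamma\}$, our exponent is optimal up to the factor $J$. For each fixed stabilizable and detectable system and all large $T$, we also obtain $\tilde O(\sqrt T)$ regret without knowing $\kappa$, $\gamma$ or $W$ (Corollary~\ref{cor:free}).

\begin{table}[h]
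\centering\small
\caption{Earlier guarantees and the new one. ``Given'' includes stable systems, and ``const'' is a term independent of $T$. The rows marked $*$ allow general convex costs.}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & Noise & Observation & Feedback & System & Stabilizer & Regret\\\hline
\citet{gradu20}$^*$ & Adv. & full & bandit & unknown & given & $\tilde O(T^{3/4})$\\
\citet{simchowitz20} & Adv. & partial & full & unknown & given & $\tilde O(\sqrt T)$\\
\citet{chen21}$^*$ & Adv. & full & full & unknown & none & $\tilde O(T^{2/3})+$const\\
\citet{sun23} & Semi-adv. & partial & bandit & unknown & given & $\tilde O(\sqrt T)$\\
\citet{suggala24} & Adv. & partial & bandit & known & given & $\tilde O(\sqrt T)$\\
\citet{sunlu24} & Adv. & partial & bandit & known & given & $\tilde O(\sqrt T)$\\\hline
\textbf{Theorem~\ref{thm:main}} & \textbf{Adv.} & \textbf{partial} & \textbf{bandit} & \textbf{unknown} & \textbf{none} & $\tilde O(\sqrt T)+$const\\\hline
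\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Online nonstochastic control.}
The model is due to \citet{agarwal19}. It was extended to partial observation by \citet{ssh20}, and to bandit feedback by \citet{gradu20} and \citet{cassel20}. Once the system is stabilized, we combine several existing ideas. We explore in the space of controls, as in \citet{ghai23}, with the estimator of \citet{flaxman05}. We use a Newton-type update \citep{hazan07} preconditioned by the observed signals, as in \citet{simchowitz20}. We handle delay by interleaving copies of the learner \citep{weinberger02}. We absorb model error by correcting the comparator, as in \citet{ssh20} and \citet{simchowitz20}.

\paragraph{Stabilizing an unknown system.}
Classical adaptive control stabilizes unknown systems by searching through candidate controllers \citep{martensson85,fu86}, without regret guarantees. \citet{chen21} identify $(A,B)$ from impulses of geometrically increasing size, and prove that exponential regret is unavoidable. We borrow their impulses and adapt their lower bound. \citet{ho26} studies the exact minimax value of scalar adversarial adaptive control. For unstable, partially observed systems, \citet{zheng21} and \citet{zhang25} study the sample complexity of identification and stabilization under stochastic noise.

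\paragraph{Closed-loop maps and discounting.}
Describing a system by its graph and its coprime factors is standard in robust control \citep{vidyasagar85,georgiou90}. So is optimizing over closed-loop maps \citep{furieri19}. Alternating closed-loop identification with redesign goes back at least to \citet{lee93}. Reaching a stabilizer through a sequence of discounted problems was proposed, for observed states, by \citet{lamperski20} and \citet{perdomo21}. To our knowledge, the design step of Lemma~\ref{lem:design} and the resulting single-trajectory guarantee are new.

\subsection{Notations and organization}

\paragraph{Notation.}
Rounds are numbered $0,\dots,T-1$. We write $z_t=(y_t,u_t)$ and $d=d_y+d_u$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\mathsf e_k$ is the $k$th basis vector.

A \emph{filter} is a sequence of matrices $X=(X^{[i]})_{i\ge0}$, and a \emph{signal} is a sequence of vectors. Both are treated as formal power series in the delay $q$. Products are therefore convolutions, and a square filter with $X^{[0]}=I$ is invertible. The truncation $[X]_m$ keeps the terms with $i<m$, and $X$ has \emph{length} $m$ if $X=[X]_m$. Given $\gamma\in(0,1]$, we put
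\[
\wn{X}{b}=\sum_{i\ge0}e^{(\gamma-b)i}\|X^{[i]}\|\quad(b\ge0),\qquad \lone X=\wn X\gamma .
\]
These norms are submultiplicative and nonincreasing in $b$. The seminorm $X\mapsto\wn{[X]_m}{0}$ is also submultiplicative. For $b'\ge b$,
\begin{equation}\label{eq:norms}
\wn{[X]_m}{0}\le e^{bm}\wn Xb,\qquad \wn{X-[X]_m}{b'}\le e^{-(b'-b)m}\wn Xb .
\end{equation}
The symbol $O(\cdot)$ hides absolute constants. The symbols $\tO(\cdot)$ and $\lesssim$ hide a fixed polynomial in $\log T$ and the parameters $\kappa,1/\gamma,W,\beta,1/\sigma$ of Section~\ref{sec:problem}. They hide no dimension.

\paragraph{Organization.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:stab} presents the stabilization procedure \texttt{Anneal}. Section~\ref{sec:control} presents the bandit controller \texttt{BLC} and the regret bounds. The appendices contain the proofs.

\section{The Bandit Control Problem without a Stabilizer}\label{sec:problem}

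In round $t$ the learner sees $y_t$, plays $u_t$, and sees the number $c_t(z_t)$. There is one trajectory and no reset. The learner does not know $A$, $B$, $C$ or $d_x$.

\begin{definition}[Markov operator, trajectories]
Let $G^{[0]}=0$ and $G^{[i]}=CA^{i-1}B$ for $i\ge1$, and put $P=\binom GI$. Let $\ynat$ be the output of \eqref{eq:lds} under zero controls. A \emph{trajectory} is a signal $z=(y,u)$ with $y=\ynat+Gu$.
\end{definition}

Both $G$ and $\ynat$ may grow exponentially. Any two trajectories differ by a signal of the form $Pu$.

\subsection{Stabilizing linear controllers}

A linear controller is a filter $K$, acting by $u=Ky$. This covers every linear dynamic controller started from rest, of any order. Its trajectory is $z^K=\binom IK(I-GK)^{-1}\ynat$.

\begin{definition}[Comparator class]\label{def:class}
The \emph{closed-loop map} of $K$ is
\[
\Phi_K=\binom IK(I-GK)^{-1}\,[\,I,\ -G\,].
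\]
For $\kappa\ge1$ and $\gamma\in(0,1]$, the class $\K(\kappa,\gamma)$ consists of all $K$ with $\wn{\Phi_K}{0}=\sum_ie^{\gamma i}\|\Phi_K^{[i]}\|\le\kappa$.
\end{definition}

Up to sign, the blocks of $\Phi_K$ are the usual responses of $(y,u)$ to sensor and actuator disturbances. So every internally stabilizing linear dynamic controller lies in some $\K(\kappa,\gamma)$. We define
\[
\regret_T=\sum_{t<T}c_t(z_t)-\inf_{K\in\K(\kappa,\gamma)}\sum_{t<T}c_t(z_t^K).
\]
Direct multiplication gives
\begin{equation}\label{eq:phi}
\Phi_KP=0,\qquad [\,I,\ -G\,](I-\Phi_K)=0,\qquad \Phi_Kz=z^K\ \text{ for every trajectory }z .
\end{equation}
By the second identity, $I-\Phi_K$ equals $P$ times its own bottom block row.

\subsection{Assumptions}

\begin{assumption}[Stabilizability and noise]\label{as:stab}
There is a controller $K_0\in\K(\kappa,\gamma)$, unknown to the learner, with $\|z_t^{K_0}\|\le W$ for all $t$. Here $W\ge1$.
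\end{assumption}

This holds for some $\kappa,\gamma,W$ whenever $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the perturbations are bounded. By \eqref{eq:phi}, it implies $\|z^K_t\|\le\kappa W$ for every $K$ in the class.

\begin{assumption}[Cost model]\label{as:cost}
Each $c_t:\R^d\to\R$ is $\sigma$-strongly convex and $\beta$-smooth, with $|c_t(0)|\le\beta$ and $\|\nabla c_t(0)\|\le\beta$.
\end{assumption}

In particular, $|c_t(z)|\le2\beta(1+\|z\|^2)$ and $\|\nabla c_t(z)\|\le\beta(1+\|z\|)$.

\begin{assumption}[Adversary]\label{as:adv}
The initial state, the perturbations and the costs are fixed before the first round.
\end{assumption}

Random perturbations are covered by conditioning on them. The learner is given $T,\kappa,\gamma,W$ and $\sigma$.

\begin{remark}[The stable case]\label{rem:stable}
The setting of \citet{sun23} is the special case $K_0=0$, in which $W$ bounds $\ynat$ and $\|G^{[i]}\|\le\kappa_Gr^{i-1}$ for some $r<1$. Their comparators are the disturbance response controllers $u=M\ynat$, with $M$ of length $H=\mathrm{poly}(\log T)$ and $\lone M\le R$. Such a controller is $K=(I+MG)^{-1}M$, and $\Phi_K=\binom{I+GM}{M}[\,I,\ -G\,]$. It lies in $\K(\kappa,\gamma)$ for $\gamma=\min\{1/H,(1-r)/2\}$ and some $\kappa$ polynomial in $R$ and $\kappa_G/(1-r)$.
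\end{remark}

\subsection{Approach and technical challenges}

Without controllability and observability, the matrices $(A,B,C)$ cannot be recovered. The filter $G$ is not summable, so it cannot be approximated by a truncation either. We therefore estimate a closed-loop map. Suppose that a decaying filter satisfies the first two identities of \eqref{eq:phi} approximately on the first $m$ lags. After multiplication by the unknown filter $\Phi_{K_0}$ or $I-\Phi_{K_0}$, each residual becomes a product of decaying filters. Its early terms are small because of the data, and its late terms are small because of the decay. This gives an approximate description of the system at all lags, from which we compute a controller.

The argument needs $m$ of order $\gamma^{-1}\log\Gamma$ lags for each input. An open-loop experiment of this length can cost an amount exponential in $d_u/\gamma$. We instead double $m$ in stages and run each experiment under the controller from the previous stage. The permitted growth rate halves whenever the length doubles, so each stage enlarges the trajectory by only $\Gamma^{O(d_u)}$. For this to work, the bound on the new controller must not deteriorate from stage to stage. A minimum-energy normalization ensures that it does not.

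\section{Stabilization from Input--Output Data}\label{sec:stab}

\subsection{Setting and working definitions}

Throughout,
\[
\Gamma=100\kappa/\gamma,\qquad J=1+\big\lceil\log_2(72\gamma^{-1}\log\Gamma)\big\rceil .
\]

\begin{definition}[Loop]
A \emph{loop} is a $d_u\times d$ filter $V$ of finite length with $V^{[0]}\binom0I=I$. To \emph{run $V$ with input $v_t$} is to play the unique $u_t$ for which $(Vz)_t=v_t$. The \emph{response} of $V$ is $Z_V=P(VP)^{-1}$. The loop is \emph{$b$-good} if $\wn Vb\le\Gamma$ and $\wn{Z_V}b\le\Gamma$.
\end{definition}

The response of a $b$-good loop grows at rate at most $b-\gamma$. In particular, the response of a $\gamma/2$-good loop decays geometrically.

Write $Z=Z_V$. Then $Z^{[0]}=\binom0I$, $VZ=I$ and $(I-ZV)P=0$. Hence every trajectory satisfies
\begin{equation}\label{eq:loop}
z=n+Zv,\qquad\text{where } v=Vz\ \text{ and }\ n=(I-ZV)z^{K_0}.
\end{equation}
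The signal $n$ is itself a trajectory, and it does not depend on the controls. Identity \eqref{eq:loop} holds from round $0$, even if $V$ is adopted later. In that case the earlier values of $v$ are defined by $v=Vz$.

\begin{definition}[Impulse experiment]
The procedure $\texttt{Probe}(V,m,\Lambda,\lambda)$ runs $V$ for $d_u$ consecutive blocks of $m$ rounds. In block $k=1,\dots,d_u$, the input is $\Lambda\lambda^k\mathsf e_k$ in the first round, denoted $t_k$, and zero in the others. It returns the filter $\hat Z$ of length $m$ with $\hat Z^{[i]}\mathsf e_k=z_{t_k+i}/(\Lambda\lambda^k)$.
\end{definition}

\subsection{Algorithm specification and stabilization guarantee}

For a signal $\zeta$, let $|\zeta|_b^2=\sum_{i\ge0}e^{2(\gamma-b)i}\|\zeta_i\|^2$. Young's inequality gives $|X\zeta|_b\le\wn Xb|\zeta|_b$.

\begin{algorithm}[h]
\caption{Stabilization by annealing (\texttt{Anneal})}\label{alg:anneal}
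\begin{algorithmic}[1]
\STATE Set $V=[\,0,\ I\,]$.
\FOR{$m=1,2,4,\dots,2^{J-1}$}
\STATE Set $b=18\log\Gamma/m$. Let $Y$ be the maximum of $W$ and all past values of $\|z_t\|$.
\STATE Set $\hat Z=\texttt{Probe}(V,m,\Gamma^{300d_u}Y,\Gamma^{300})$.
\STATE\label{ln:phi} Find a $d\times d$ filter $\hat\Phi$ of length $m$ with $\wn{\hat\Phi}0\le\kappa$ and
\[
\wn{[\hat\Phi\hat ZV]_m}0\le\Gamma^{-17},\qquad \wn{[(I-\hat ZV)(I-\hat\Phi)]_m}0\le\Gamma^{-17}.
\]
\STATE\label{ln:theta} Define the $d\times d_u$ filter $\hat\Theta$ by letting $\hat\Theta a$ minimize $|\zeta|_b^2+\Gamma^{16}|\hat\Phi\zeta|_b^2$ over signals with $\zeta_0=(0,a)$.
\STATE\label{ln:v} Find a loop $V'$ of length $m$ with $\wn{V'}{2b}\le\Gamma$ and $\wn{V'[\hat\Theta]_m-I}{2b}\le1/4$. Set $V=V'$.
\ENDFOR
\STATE Return $V$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computation]
Lines~\ref{ln:phi} and~\ref{ln:v} are semidefinite feasibility problems. Line~\ref{ln:theta} is an exponentially weighted LQR problem whose state consists of the last $m-1$ values of $\zeta$. Its minimizer is unique, is linear in $a$, and is given by a Riccati equation. All three problems have size polynomial in $d$ and $\gamma^{-1}\log\Gamma$. We assume that they are solved exactly.
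\end{remark}

\begin{theorem}[\texttt{Anneal} guarantee]\label{thm:anneal}
Under Assumption~\ref{as:stab}, all programs in Algorithm~\ref{alg:anneal} are feasible. The algorithm stops after at most $288\,d_u\gamma^{-1}\log\Gamma$ rounds and returns a $\gamma/2$-good loop. During these rounds, $\|z_t\|\le W\,\Gamma^{750d_uJ}$.
\end{theorem}

The procedure is deterministic and does not look at the costs. We have not optimized the numerical exponents.

\section{Bandit Controller: With and Without a Stabilizer}\label{sec:control}

\subsection{Control with a stabilizing loop}

By \eqref{eq:loop}, a $\gamma/2$-good loop turns the problem into the control of an unknown stable system with input $v$. Algorithm~\ref{alg:blc} estimates this system and then learns a filter from $n$ to $v$. Assume $T\ge d_u^2d$, and set
\[
\delta=\Big(\frac{d_u^2d}{T}\Big)^{1/4},\quad
h=\Big\lceil\frac4\gamma\log(3\Gamma^2T)\Big\rceil,\quad
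\Lambda=\frac{16\,\Gamma^4Wh\sqrt{d_u}}{\delta},\quad
\mu=\frac{\sigma}{8\Gamma^2}.
\]
Let $\M$ be the set of $d_u\times d$ filters $M$ of length $3h$ with $\lone M\le2\Gamma^2$. We identify $M$ with the matrix $[M^{[0]},\dots,M^{[3h-1]}]$ and write $\|M\|_\Sigma^2=\mathrm{tr}(M\Sigma M^\top)$. To \emph{rest} is to run $V$ with zero input for $\lceil\frac2\gamma\log(1+\Gamma^2Y_v)\rceil$ rounds, where $Y_v$ is the largest past value of $\|(Vz)_t\|$, or $0$ if there is none.

\begin{algorithm}[h]
\caption{Bandit Loop Controller (\texttt{BLC})}\label{alg:blc}
\begin{algorithmic}[1]
\STATE Input: a loop $V$.
\STATE Rest. Set $\hat Z=\texttt{Probe}(V,h,\Lambda,1)$ and overwrite $\hat Z^{[0]}$ by $\binom0I$. Rest again.
\STATE\label{ln:restart} Renumber the rounds from $0$. Below, $v_t$ and $\hat n_t$ count as zero for $t<0$; the loop keeps using the true past.
\STATE Set $M_t=0$ for $t<2h$ and $\Sigma_t=I$ for $t<0$.
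\FOR{$t=0,1,\dots$ until the horizon}
\STATE Observe $y_t$. Compute $\hat n_t=(z-\hat Zv)_t$ and $\phi_t=(\hat n_t,\dots,\hat n_{t-3h+1})$.
\STATE Draw $\xi_t$ uniformly from the unit sphere of $\R^{d_u}$. Run $V$ with input $v_t=M_t\phi_t+\delta\xi_t$.
\IF{$j:=t-h+1\ge0$}
\STATE Set $g_j=\frac{d_u}{\delta}\big(\sum_{i<h}c_{j+i}(z_{j+i})\big)\xi_j$ and $\Sigma_j=\Sigma_{j-2h}+\phi_j\phi_j^\top$.
\STATE Set $M_{j+2h}=\arg\min_{M\in\M}\ \langle g_j,M\phi_j\rangle+\frac\mu2\|M-M_j\|^2_{\Sigma_j}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $\hat n_t$ is available before $v_t$ is chosen. Indeed, $z_t-\hat Z^{[0]}v_t=(y_t,u_t-v_t)$, and $u_t-v_t$ is determined by $y_t$ and the past.

\begin{theorem}[Regret with a stabilizing loop]\label{thm:blc}
Let Assumptions~\ref{as:stab}--\ref{as:adv} hold and let $T\ge d_u^2d$. Suppose that Algorithm~\ref{alg:blc} is started in round $s$ with a $\gamma/2$-good loop, and that $\|z_t\|\le Y$ for $t<s$, where $Y\ge1$. Then the regret over all $T$ rounds satisfies
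\[
\E[\regret_T]\le\tO\big(d_u\sqrt{dT}+s+\log Y\big)+4\beta\Gamma^4sY^2 .
\]
\end{theorem}

\begin{remark}\label{rem:dim}
In the stable case of Remark~\ref{rem:stable}, the loop $V=[\,0,\ I\,]$ is already $\gamma/2$-good, so we may take $s=0$. The control block of $\hat n$ is then zero, and $d$ can be replaced by $d_y$ in $\delta$ and in Lemma~\ref{lem:ons}. The regret becomes $\tO(d_u\sqrt{d_yT})$. Thus the $\tO(d_ud_y\sqrt T)$ rate of \citet[Theorems 4.1 and 4.2]{sun23} is recovered with no additive term.
\end{remark}

\subsection{No stabilizer: control after annealing}

\begin{theorem}[Regret without a stabilizer]\label{thm:main}
Let Assumptions~\ref{as:stab}--\ref{as:adv} hold and let $T\ge d_u^2d$. Run Algorithm~\ref{alg:anneal}, and then run Algorithm~\ref{alg:blc} with the loop that it returns. Then
\[
\E[\regret_T]\le\tO\Big(d_u\sqrt{(d_u+d_y)T}\Big)+\beta W^2\,\Gamma^{O(d_uJ)} .
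\]
The expectation is over the exploration vectors $\xi_t$.
\end{theorem}

The additive term is quasi-polynomial in $\kappa/\gamma$ for fixed $d_u$. We can therefore let the parameters grow with $T$.

\begin{corollary}[No prior knowledge]\label{cor:free}
Fix a stabilizable and detectable system, an internally stabilizing linear dynamic controller $K$, a bound on $x_0,w_t,e_t$, and the constants of Assumption~\ref{as:cost}. Run the algorithm of Theorem~\ref{thm:main} with the inputs $\kappa=W=1/\gamma=1/\sigma=\log T$. Then, for all sufficiently large $T$ and every oblivious adversary that respects these bounds,
\[
\E\sum_{t<T}c_t(z_t)-\sum_{t<T}c_t(z_t^K)\le\sqrt T\,(\log T)^{O(1)} .
\]
\end{corollary}

An additive term exponential in $d_u$ cannot be avoided. The next statement adapts the lower bound of \citet{chen21} to our class and tracks the dependence on $\kappa$.

\begin{proposition}[Lower bound]\label{prop:lower}
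Let $\kappa\ge32$, $\gamma\in(0,1]$, $W\ge1$ and $d_x=d_y=d_u\ge3$. Put $k=\lfloor d_u/3\rfloor$ and let $T>k$. For every randomized algorithm there is an instance that satisfies Assumptions~\ref{as:stab}--\ref{as:adv}, with $c_t(z)=\|z\|^2$, on which
\[
\E[\regret_T]\ge W^2\Big(\tfrac18(\kappa/16)^{k-1}-1\Big).
\]
\end{proposition}

\section{Discussion and conclusion}

A stabilizing controller need not be supplied in order to obtain $\tilde O(\sqrt T)$ regret in bandit control of unknown, partially observed systems. Its absence costs an additive term that is independent of the horizon and exponential in the number of inputs. This settles the second question of \citet{sun23}.

Three points remain open. We do not know whether the factor $J$ in the exponent can be removed. The lower bound uses $d_u$ outputs and $d_u$ unstable modes, so a smaller additive term may be possible when there are few of either. Finally, our experiments use large inputs, and we do not treat hard constraints on the controls.

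\appendix

\section{Proof of the \texttt{Anneal} Guarantee}

Write $\Phi=\Phi_{K_0}$ and $\Psi=I-\Phi$, so that $\wn\Phi0\le\kappa$ and $\wn\Psi0\le2\kappa$. By \eqref{eq:phi}, $\Psi P=P$, and $\Psi$ is $P$ times a filter. So every loop $V$, with response $Z$, satisfies
\begin{equation}\label{eq:annih}
\Phi ZV=0,\qquad (I-ZV)\Psi=0 .
\end{equation}
By the choice of $J$, every stage has $m\le144\gamma^{-1}\log\Gamma$ and hence $b\ge\gamma/8$. Consequently
\begin{equation}\label{eq:stage}
e^{bm}=\Gamma^{18},\qquad m\le\Gamma^2,\qquad e^{\gamma m}\le\Gamma^{144},\qquad \sum_{i\ge0}e^{-bi}\le1+\frac1b\le\frac9\gamma .
\end{equation}
We show that each stage turns a $4b$-good loop into a $2b$-good loop.

\subsection{The impulse experiment}

Suppose that $\texttt{Probe}(V,m,\Lambda,\lambda)$ starts in round $s$. Let $f=n+Z[v]_s$ be the free response in \eqref{eq:loop}. For $i<m$,
\[
z_{t_k+i}=f_{t_k+i}+\sum_{l=0}^{k-1}\Lambda\lambda^{k-l}Z^{[i+lm]}\mathsf e_{k-l}.
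\]
Let $S$ be the shift matrix with $S\mathsf e_k=\mathsf e_{k-1}$ and $S\mathsf e_1=0$. Then $\|S\|\le1$, and
\begin{equation}\label{eq:probe}
\hat Z^{[i]}-Z^{[i]}=\sum_{l\ge1}\lambda^{-l}Z^{[i+lm]}S^l+F^{[i]},\qquad F^{[i]}\mathsf e_k=\frac{f_{t_k+i}}{\Lambda\lambda^k}\qquad(i<m).
\end{equation}

\begin{lemma}[Accuracy and growth]\label{lem:probe}
If a stage starts with a $4b$-good loop, then $\wn{[\hat Z-Z]_m}0\le\Gamma^{-91}$, and $\|z_t\|\le\Gamma^{750d_u}Y$ throughout the stage.
\end{lemma}

\begin{proof}
The stage starts in round $s=d_u(m-1)$ and ends before round $2d_um$. By \eqref{eq:norms} and \eqref{eq:stage}, the truncations of $V$ and $Z$ to length $2d_um$ have $\ell_1$ norm at most $\Gamma^{144d_u+1}\le D:=\Gamma^{145d_u}$. So for $t<2d_um$,
\[
\|f_t\|\le(1+D^2)W+D^2Y\le\Gamma^{300d_u}Y .
\]
The $k$th column of $F^{[i]}$ therefore has norm at most $\Gamma^{-300k}$. This gives
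\[
\sum_{i<m}e^{\gamma i}\|F^{[i]}\|\le2\Gamma^{-300}me^{\gamma m}\le2\Gamma^{-154}.
\]
Also, $\sum_{i<m}e^{\gamma i}\|Z^{[i+lm]}\|\le\wn{[Z]_{(l+1)m}}0\le\Gamma^{72(l+1)+1}$. By \eqref{eq:probe},
\[
\wn{[\hat Z-Z]_m}0\le\sum_{l\ge1}\Gamma^{73-228l}+2\Gamma^{-154}\le\Gamma^{-91}.
\]
The largest impulse has size $\Gamma^{600d_u}Y$. Hence $\|z_t\|\le\|f_t\|+D\,\Gamma^{600d_u}Y\le\Gamma^{750d_u}Y$.
\end{proof}

\subsection{A well-conditioned basis of the noiseless trajectories}

Fix a stage and write $|\cdot|=|\cdot|_b$. In the Hilbert space of signals with $|\zeta|<\infty$, consider the subspace
\[
\G=\{\zeta:\ [\,I,\ -G\,]\zeta=0\}.
\]
It is closed, because each of its defining equations involves finitely many terms of $\zeta$. The filter $\Psi$ maps the whole space into $\G$ and fixes every element of $\G$. Since $\Psi P=P$, it also satisfies $\Psi^{[0]}\binom0I=\binom0I$.

For $a\in\R^{d_u}$, let $\Theta a$ be the element of $\G$ of least norm among those with $\zeta_0=(0,a)$. It is linear in $a$, so it defines a filter $\Theta$. It is orthogonal to every element of $\G$ whose term at time $0$ vanishes. The proof of the next lemma is the wandering subspace argument of \citet{halmos61}.

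\begin{lemma}[Basis and left inverse]\label{lem:basis}
We have $|\Theta a|\le2\kappa\|a\|$, and $\Theta=P\Theta_u$ for a filter $\Theta_u$ with $\Theta_u^{[0]}=I$. There is a filter $U$ with $U\Theta=I$ such that both $X=\Theta$ and $X=U$ satisfy
\[
\wn X{2b}\le\Gamma/5,\qquad \wn{X-[X]_m}{2b}\le\Gamma^{-17}.
\]
\end{lemma}

\begin{proof}
The signal $\Psi\binom0a$ is a competitor in the definition of $\Theta a$, and its norm is at most $2\kappa\|a\|$. The columns of $\Theta$ lie in $\G$, so $\Theta=P\Theta_u$, where $\Theta_u$ is the bottom block of $\Theta$. By construction $\Theta_u^{[0]}=I$.

Since $\Theta_u$ is invertible, every $\zeta\in\G$ equals $\Theta\chi$ for a unique signal $\chi$. Write $\chi=\chi_0+q\chi'$ and $\zeta'=\Theta\chi'$. Then $q\zeta'=\zeta-\Theta\chi_0$ lies in $\G$ and vanishes at time $0$. So $\zeta'\in\G$, and by orthogonality
\[
|\zeta|^2=|\Theta\chi_0|^2+|q\zeta'|^2\ge\|\chi_0\|^2+e^{2(\gamma-b)}|\zeta'|^2 .
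\]
Iterating this inequality gives $|\chi|\le|\zeta|$.

Apply this to $\zeta=\Psi x$ for constant vectors $x\in\R^d$. We obtain $\Psi=\Theta U$ with $|Ux|\le2\kappa\|x\|$. Since $\Theta U\Theta=\Psi\Theta=\Theta$, we have $U\Theta=I$.

For $X\in\{\Theta,U\}$ we have now shown that $e^{(\gamma-b)i}\|X^{[i]}\|\le2\kappa$ for every $i$. By \eqref{eq:stage}, $\wn X{2b}\le18\kappa/\gamma\le\Gamma/5$. The terms with $i\ge m$ contribute at most $e^{-bm}\Gamma/5\le\Gamma^{-17}$.
\end{proof}

\subsection{The design step}

\begin{lemma}[Halving the rate]\label{lem:design}
Suppose that $V$ is $4b$-good and $\wn{[\hat Z-Z]_m}0\le\Gamma^{-91}$. Then lines~\ref{ln:phi} and~\ref{ln:v} of Algorithm~\ref{alg:anneal} are feasible, and every possible output $V'$ is $2b$-good.
\end{lemma}

\begin{proof}
Put $\eta=\Gamma^{-16}$.

\paragraph{Step 1: from $m$ lags to all lags.}
By \eqref{eq:norms}, $\wn{[V]_m}0\le\Gamma^{73}$. Hence $\wn{[\hat ZV-ZV]_m}0\le\Gamma^{-18}$. By \eqref{eq:annih}, the choice $\hat\Phi=[\Phi]_m$ makes both residuals in line~\ref{ln:phi} at most $2\kappa\Gamma^{-18}$. So that line is feasible.

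Now let $\hat\Phi$ be any feasible point. With $Z$ in place of $\hat Z$, its two residuals are at most $2\Gamma^{-17}$. By \eqref{eq:annih},
\[
\hat\Phi\Psi=(\hat\Phi ZV)\Psi,\qquad \Phi(I-\hat\Phi)=\Phi\,(I-ZV)(I-\hat\Phi).
\]
Let $X$ be either of these two filters. The right-hand sides give $\wn{[X]_m}0\le4\kappa\Gamma^{-17}$. The left-hand sides give $\wn X0\le2\kappa^2$, so $\wn{X-[X]_m}b\le2\kappa^2\Gamma^{-18}$ by \eqref{eq:norms}. Adding the two bounds,
\begin{equation}\label{eq:alllags}
\wn{\hat\Phi\Psi}b\le\eta,\qquad \wn{\Phi(I-\hat\Phi)}b\le\eta .
\end{equation}

\paragraph{Step 2: $\hat\Theta$ is close to $\Theta$.}
Fix a unit vector $a$. Put $\theta=\Theta a$, $\zeta=\hat\Theta a$ and $\rho=\kappa\sqrt\eta\le\Gamma^{-7}$. Since $\theta=\Psi\theta$, \eqref{eq:alllags} gives $|\hat\Phi\theta|\le\eta|\theta|$. Comparing $\zeta$ with $\theta$ in line~\ref{ln:theta},
\[
|\zeta|^2+\eta^{-1}|\hat\Phi\zeta|^2\le(1+\eta)|\theta|^2 .
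\]
Using \eqref{eq:alllags} again,
\[
|\Phi\zeta|\le|\Phi\hat\Phi\zeta|+|\Phi(I-\hat\Phi)\zeta|\le(\rho+\eta)\sqrt{1+\eta}\,|\theta|\le2\rho|\theta| .
\]
Thus $\Psi\zeta=\zeta-\Phi\zeta$ has norm at most $(1+3\rho)|\theta|$. It lies in $\G$ and equals $(0,a)$ at time $0$, so $\Psi\zeta-\theta$ is orthogonal to $\theta$. Therefore
\[
|\Psi\zeta-\theta|^2=|\Psi\zeta|^2-|\theta|^2\le7\rho|\theta|^2,\qquad
|\zeta-\theta|\le(2\rho+\sqrt{7\rho})|\theta|\le6\kappa\sqrt\rho=6\kappa^{3/2}\Gamma^{-4}.
\]
Since $a$ was arbitrary, the last quantity bounds $e^{(\gamma-b)i}\|\hat\Theta^{[i]}-\Theta^{[i]}\|$ for every $i$. By \eqref{eq:stage} and Lemma~\ref{lem:basis},
\begin{equation}\label{eq:thetaclose}
\wn{[\hat\Theta]_m-\Theta}{2b}\le54\kappa^{3/2}\gamma^{-1}\Gamma^{-4}+\Gamma^{-17}\le\Gamma^{-2}.
\end{equation}

\paragraph{Step 3: the new loop.}
The filter $[U]_m$ is a loop, because $U\Theta=I$ and $\Theta^{[0]}=\binom0I$. We have
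\[
[U]_m[\hat\Theta]_m-I=[U]_m\big([\hat\Theta]_m-\Theta\big)-\big(U-[U]_m\big)\Theta .
\]
By Lemma~\ref{lem:basis} and \eqref{eq:thetaclose}, the $(2b)$-norm of this filter is at most $\Gamma^{-1}+\Gamma^{-16}\le1/4$. So line~\ref{ln:v} is feasible.

Any feasible $V'$ satisfies $\wn{V'\Theta-I}{2b}\le1/4+\Gamma^{-1}\le1/2$. The Neumann series then gives $\wn{(V'\Theta)^{-1}}{2b}\le2$. Since $\Theta=P\Theta_u$ with $\Theta_u$ invertible,
\[
Z_{V'}=P(V'P)^{-1}=\Theta(V'\Theta)^{-1},\qquad\text{so}\qquad \wn{Z_{V'}}{2b}\le2\Gamma/5 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anneal}}

In the first stage, $V=[\,0,\ I\,]$, $Z=P$ and $e^{-4b}=\Gamma^{-72}$. Let $S_0=(I-GK_0)^{-1}$. Up to sign, $S_0$ and $S_0G$ are blocks of $\Phi$. The filters $S_0-I$ and $S_0G$ vanish at lag $0$, so their $(4b)$-norms are at most $\kappa\Gamma^{-72}\le1/2$. Hence $G=S_0^{-1}(S_0G)$ satisfies $\wn G{4b}\le1$, and the first loop is $4b$-good.

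The parameter $b$ halves from one stage to the next. By Lemmas~\ref{lem:probe} and~\ref{lem:design} and induction, every stage starts with a $4b$-good loop and ends with a $2b$-good loop. In the last stage $2b\le\gamma/2$, so the output is $\gamma/2$-good. Each stage multiplies $Y$ by at most $\Gamma^{750d_u}$. The total number of rounds is $d_u(2^J-1)\le288\,d_u\gamma^{-1}\log\Gamma$. \qed

\section{Proof of the \texttt{BLC} Regret Guarantee}

We condition on the rounds before $s$. Everything up to line~\ref{ln:restart} of Algorithm~\ref{alg:blc} is then deterministic. Put
\[
Z=Z_V,\qquad R=\Gamma^2,\qquad W_1=2\Gamma^2W,\qquad \varepsilon=\delta/(4R).
\]
Note that $T\ge2$ and $T^{-1/4}\le\delta\le1$. By \eqref{eq:norms} and the choice of $h$,
\begin{equation}\label{eq:tail}
\wn X{\gamma/2}\le R\quad\Longrightarrow\quad\lone{X-[X]_h}\le\frac1{9\Gamma^2T^2}\le\min\Big\{\frac\varepsilon4,\frac1T\Big\}.
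\end{equation}

\subsection{System estimation error}

Let $N$ be the round at which line~\ref{ln:restart} is reached. Let $\bar n$ be the signal that is zero before round $N$ and equals $n+Z[v]_N$ from round $N$ on.

\begin{lemma}\label{lem:prep}
We have $N\lesssim s+d_u+\log Y$. Moreover, $\|n_t\|,\|\bar n_t\|\le W_1$ and $\sum_t\|\bar n_t-n_t\|\le NW_1+1$. The error $\Delta=Z-\hat Z$ satisfies $\Delta^{[0]}=0$ and $\lone\Delta\le\varepsilon$.
\end{lemma}

\begin{proof}
Both rests have $Y_v\le\Gamma Y+\Lambda$, and the experiment takes $d_uh$ rounds. This gives the bound on $N$. By \eqref{eq:loop}, $\|n_t\|\le(1+\Gamma^2)W\le W_1-1$.

Suppose that a rest starts in round $r$. For $t\ge r$ we have $\|(Z[v]_r)_t\|\le\Gamma Y_ve^{-\gamma(t-r)/2}$. Since $\sum_{i\ge0}e^{-\gamma i/2}\le\Gamma$, these norms sum to at most $1$ over all rounds after the rest. Applied to the second rest, this proves the claims about $\bar n$.

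Applied to the first rest, it shows that the free response in \eqref{eq:probe} is bounded by $W_1$ during the experiment. So $\|F^{[i]}\|\le\sqrt{d_u}W_1/\Lambda$. By \eqref{eq:probe} and \eqref{eq:tail},
\[
\lone\Delta\le2\lone{Z-[Z]_h}+h\sqrt{d_u}W_1/\Lambda\le\varepsilon .
\]
Overwriting $\hat Z^{[0]}$ by its true value can only reduce the error.
\end{proof}

In the next two subsections we use the renumbered rounds $0,\dots,T'-1$, where $T'=T-N$, and we put $c_t=0$ for $t\ge T'$. With this convention, we define $g_t$, $\Sigma_t$ and $M_{t+2h}$ for all $t<T'$ by the formulas in the algorithm. In these rounds,
\[
z=\bar n+Zv,\qquad \hat n=\bar n+\Delta v .
\]
We write $\|\cdot\|_2$ for the Euclidean norm of a signal over these rounds, and we define
\[
\cL(v')=\sum_{t<T'}c_t\big((\bar n+Zv')_t\big).
\]
Since $\|v'\|_2=\|VZv'\|_2\le\Gamma\|Zv'\|_2$, the function $\cL$ is strongly convex with parameter $\sigma/\Gamma^2=8\mu$.

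The inputs satisfy $\|v_t\|\le2R(W_1+\varepsilon\max_{r<t}\|v_r\|)+1$, and $2R\varepsilon\le1/2$. By induction, $\|v_t\|\le4RW_1+2$. Hence
\begin{equation}\label{eq:bounded}
\|v_t\|,\ \|z_t\|,\ \|\phi_t\|,\ |c_t(z_t)|,\ \|\nabla c_t(z_t)\|\ \lesssim1,\qquad \|g_t\|\lesssim d_u/\delta .
\end{equation}
These bounds hold for all choices of the $\xi_t$ in the unit ball.

\subsection{Gradient estimator}

Let $\nabla_t=\sum_{i\ge0}Z^{[i]\top}\nabla c_{t+i}(z_{t+i})$ be the $t$th block of $\nabla\cL(v)$.

\begin{lemma}\label{lem:grad}
If $a_t\in\R^{d_u}$ is a bounded function of $\xi_0,\dots,\xi_{t-1}$, then
\[
\E\langle\nabla_t,a_t+\delta\xi_t\rangle\le\E\langle g_t,a_t\rangle+\tO\big(\delta\,\E\|a_t\|+\delta^2\big).
\]
\end{lemma}

\begin{proof}
Condition on all $\xi_r$ with $r\ne t$, and let $\xi=\xi_t$ range over the unit ball. For $r<t+h$, the matrix $M_r$ is computed from rounds up to $r-h-1<t$, so it does not depend on $\xi$. Therefore $v_r$ and $z_r$ are affine in $\xi$ for $r<t+h$.

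The Jacobian of $v_t$ is $\delta I$, because $\Delta^{[0]}=0$. For $t<r<t+h$, the Jacobian of $v_r$ has norm at most $2R\varepsilon=\delta/2$ times the largest earlier one, and so at most $\delta^2/2$. It follows that, for $i<h$, the Jacobian of $z_{t+i}$ is $\delta(Z^{[i]}+E_i)$ with $\|E_i\|\le\Gamma\delta$.

Define
\[
\ell(\xi)=\sum_{i<h}c_{t+i}(z_{t+i}(\xi)),\qquad p=\sum_{i<h}Z^{[i]\top}\nabla c_{t+i}(z_{t+i}(0)).
\]
The vector $p$ does not depend on $\xi$. By smoothness, \eqref{eq:bounded} and \eqref{eq:tail},
\[
\|\delta^{-1}\nabla\ell(\xi)-p\|\lesssim\delta\quad\text{on the unit ball},\qquad \|\nabla_t-p\|\lesssim\delta .
\]
By the divergence theorem, the mean of $g_t=(d_u/\delta)\ell(\xi_t)\xi_t$ over the sphere equals the mean of $\delta^{-1}\nabla\ell$ over the ball. So the conditional mean of $\nabla_t-g_t$ has norm $\tO(\delta)$. Finally, $\E\langle p,\xi_t\rangle=0$, which gives $\E\langle\nabla_t,\delta\xi_t\rangle\lesssim\delta^2$.
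\end{proof}

\subsection{Regret of the learning rounds}

\begin{lemma}[Online regression]\label{lem:ons}
For $\tilde M\in\M$, put $a_t=(M_t-\tilde M)\phi_t$. Then
\[
\sum_{t<T'}\langle g_t,a_t\rangle\le\frac\mu2\|a\|_2^2+\tO\big(d_u^2d/\delta^2\big).
\]
\end{lemma}

\begin{proof}
Write $M^+=M_{t+2h}$. The optimality condition for $M^+$ gives
\[
\langle g_t,(M^+-\tilde M)\phi_t\rangle\le\frac\mu2\Big(\|M_t-\tilde M\|^2_{\Sigma_t}-\|M^+-\tilde M\|^2_{\Sigma_t}-\|M^+-M_t\|^2_{\Sigma_t}\Big).
\]
By the Cauchy--Schwarz inequality,
\[
\langle g_t,(M_t-M^+)\phi_t\rangle\le\frac\mu2\|M^+-M_t\|_{\Sigma_t}^2+\frac1{2\mu}\|g_t\|^2\,\phi_t^\top\Sigma_t^{-1}\phi_t .
\]
Also, $\|M_t-\tilde M\|^2_{\Sigma_t}=\|M_t-\tilde M\|^2_{\Sigma_{t-2h}}+\|a_t\|^2$. We add the two inequalities and telescope along each residue class modulo $2h$:
\[
\sum_t\langle g_t,a_t\rangle\le\frac\mu2\|a\|_2^2+\mu h\|\tilde M\|_F^2+\frac1{2\mu}\sum_t\|g_t\|^2\,\phi_t^\top\Sigma_t^{-1}\phi_t .
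\]
Here $\|\tilde M\|_F^2\le4R^2d_u$. Moreover, $\phi_t^\top\Sigma_t^{-1}\phi_t\le\log\det\Sigma_t-\log\det\Sigma_{t-2h}$. So these terms sum to at most $2h\cdot3hd\log(1+T\max_t\|\phi_t\|^2)\lesssim d$. The claim follows from \eqref{eq:bounded}.
\end{proof}

\begin{proposition}\label{prop:learn}
For every fixed filter $M$ of length $h$ with $\lone M\le R$, we have $\E\,\cL(v)-\cL(M\bar n)\lesssim d_u\sqrt{dT}$.
\end{proposition}

\begin{proof}
Let $D=[\Delta]_h$ and $\tilde M=M-MDM$. This filter has length $3h$ and $\lone{\tilde M}\le R+R^2\varepsilon\le2R$. So it is a deterministic element of $\M$. Put $\tilde v=\tilde M\hat n$. Substituting $\hat n=\bar n+\Delta v$ gives
\[
\tilde v-M\bar n=M(\Delta-D)v+MD(v-\tilde v)-MDMDM\hat n .
\]
Since $\Delta-D=Z-[Z]_h$, \eqref{eq:tail} and \eqref{eq:bounded} yield $\|\tilde v-M\bar n\|_2\lesssim\delta\|v-\tilde v\|_2+\delta^2\sqrt T$. Every term of $\tilde v$ has norm $\tO(1)$, so $\|\nabla\cL(\tilde v)\|_2\lesssim\sqrt T$. By convexity and the AM--GM inequality,
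\[
\cL(\tilde v)-\cL(M\bar n)\le2\mu\|v-\tilde v\|_2^2+\tO(\delta^2T).
\]
By strong convexity,
\[
\cL(v)-\cL(\tilde v)\le\sum_t\langle\nabla_t,v_t-\tilde v_t\rangle-4\mu\|v-\tilde v\|_2^2 .
\]
With $a_t=(M_t-\tilde M)\phi_t$, we have $v_t-\tilde v_t=a_t+\delta\xi_t$. Hence $\|v-\tilde v\|_2^2\ge\frac12\|a\|_2^2-\delta^2T$. Adding the last two displays,
\[
\cL(v)-\cL(M\bar n)\le\sum_t\langle\nabla_t,a_t+\delta\xi_t\rangle-\mu\|a\|_2^2+\tO(\delta^2T).
\]
The vector $a_t$ depends only on $\xi_0,\dots,\xi_{t-1}$. So Lemmas~\ref{lem:grad} and~\ref{lem:ons} give
\[
\E\,\cL(v)-\cL(M\bar n)\le\sum_t\E\Big[\tO(\delta)\|a_t\|-\frac\mu2\|a_t\|^2\Big]+\tO\Big(\frac{d_u^2d}{\delta^2}+\delta^2T\Big).
\]
Each term of the sum is at most $\tO(\delta^2)$, and $d_u^2d/\delta^2=\delta^2T=d_u\sqrt{dT}$.
\end{proof}

\subsection{Regret decomposition and proof of Theorem~\ref{thm:blc}}

We return to the original numbering of the rounds. Fix $K\in\K(\kappa,\gamma)$. Since $n$ is a trajectory, \eqref{eq:phi} gives $z^K=\Phi_Kn$. Applying \eqref{eq:loop} to $z^K$,
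\[
z^K=(I+ZM_K)n,\qquad M_K=V\Phi_K,\qquad \wn{M_K}{\gamma/2}\le\Gamma\kappa\le R .
\]
Let $M=[M_K]_h$ and $\bar z=(I+ZM)\bar n$. The regret against $K$ equals
\[
\underbrace{\sum_{t<N}\big(c_t(z_t)-c_t(z_t^K)\big)}_{\text{burn-in loss}}
+\underbrace{\sum_{N\le t<T}\big(c_t(z_t)-c_t(\bar z_t)\big)}_{\text{learning regret}}
+\underbrace{\sum_{N\le t<T}\big(c_t(\bar z_t)-c_t(z^K_t)\big)}_{\text{comparator loss}} .
\]
If $T\le N$, only the first sum is present, and it stops at the horizon.

\paragraph{Burn-in loss.}
Since $v=Vz$, we have $\sum_{t<N}\|v_t\|^2\le\Gamma^2sY^2+d_u\Lambda^2$. By \eqref{eq:loop},
\[
\sum_{t<N}\|z_t\|^2\le2NW_1^2+2\Gamma^4sY^2+2\Gamma^2d_u\Lambda^2 .
\]
Also, $d_u\Lambda^2\lesssim d_u^2/\delta^2\le d_u\sqrt T$ and $|c_t(z_t^K)|\lesssim1$. So the burn-in loss is at most $4\beta\Gamma^4sY^2+\tO(N+d_u\sqrt T)$.

\paragraph{Learning regret.}
This sum is $\cL(v)-\cL(M\bar n)$. Its expectation is at most $\tO(d_u\sqrt{dT})$ by Proposition~\ref{prop:learn}.

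\paragraph{Comparator loss.}
We have $\bar z-z^K=(I+ZM)(\bar n-n)-Z(M_K-M)n$. By Lemma~\ref{lem:prep} and \eqref{eq:tail}, $\sum_{t<T}\|\bar z_t-z_t^K\|\lesssim N$. Both $\bar z_t$ and $z^K_t$ have norm $\tO(1)$, so the comparator loss is at most $\tO(N)$.

\medskip
The three bounds are uniform in $K$, and the cost of each $K$ is deterministic. Taking the supremum over $K$ and using the bound on $N$ in Lemma~\ref{lem:prep} proves the theorem. \qed

\section{Proofs for Control without a Stabilizer}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:free}}

By Theorem~\ref{thm:anneal}, the hypotheses of Theorem~\ref{thm:blc} hold with $s\le2d_u\Gamma^2$ and $Y=W\Gamma^{750d_uJ}$. Then $s+\log Y\lesssim d_u$ and $4\beta\Gamma^4sY^2\le\beta W^2\Gamma^{1510d_uJ}$. If the horizon ends during Algorithm~\ref{alg:anneal}, the regret is at most $8\beta sY^2$, which obeys the same bound. This proves the theorem.

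For the corollary, internal stability implies that $\Phi_K$ decays geometrically, and that $z^K$ is bounded uniformly over the admissible perturbations. So for all large $T$, the assumptions hold with $K_0=K$ and the stated inputs. We have $\Gamma=100\log^2T$ and $J=O(\log\log T)$. The first term in Theorem~\ref{thm:main} is then $\sqrt T(\log T)^{O(1)}$. The second is $\exp(O(d_u(\log\log T)^2))$, which is $o(\sqrt T)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\alpha=\sqrt{\kappa/8}\ge2$, and let $Q$ be a uniformly random orthogonal matrix. Take $A=\alpha Q$, $B=C=I$, $w_t=e_t=0$ and $x_0=\frac W{2\alpha}\mathsf e_1$. For $K_0=-A$,
\[
\Phi_{K_0}=\binom I{-A}[\,I-qA,\ -qI\,],\qquad \wn{\Phi_{K_0}}0\le(1+e)(1+\alpha^2)\le\kappa .
\]
Under $K_0$ we have $\|z_0\|\le W$ and $z_t=0$ for $t\ge1$. So the assumptions hold, and the total cost of $K_0$ is at most $W^2$.

Let $X_t=\mathrm{span}(x_0,\dots,x_{t-1})$, and let $p_t$ be the projection of $x_t$ onto $X_t^\perp$. The observed costs are functions of $z_t$ and carry no further information. Condition on the learner's randomness and on $x_0,\dots,x_t$. This reveals exactly the restriction of $Q$ to $X_t$. By invariance of the uniform distribution, $Qp_t$ is uniform on the sphere of radius $\|p_t\|$ in $(QX_t)^\perp$. The dimension of that space is some $r\ge d_u-t$.

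The vector $x_{t+1}-\alpha Qp_t$ and the space $X_{t+1}$ are determined by the conditioning. For $t<k$, the intersection of $(QX_t)^\perp$ with $X_{t+1}^\perp$ has dimension at least $r-t-1\ge r/2$. Projecting $x_{t+1}$ onto this intersection, and using that $Qp_t$ has mean zero, we get
\[
\E\|p_{t+1}\|^2\ge\frac{\alpha^2}2\,\E\|p_t\|^2 .
\]
Hence $\E\|x_k\|^2\ge(\kappa/16)^k\cdot2W^2/\kappa=\frac18W^2(\kappa/16)^{k-1}$. The learner's total cost is at least $\|x_k\|^2$. So the claimed bound holds on average over $Q$, and therefore for some fixed $Q$. \qed

\end{document}
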